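# How Much Is an Unreliable Network Worth in Large Covariance Matrix Estimation?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ge, Li, Linton, Liu and Su (2024) use an auxiliary network to guide the thresholding of a covariance matrix. Their error bound tends to zero only if the network is eventually free of errors. We study networks that may be mostly wrong. Each pair of variables receives an independent score, binary or weighted, with law $P_1$ if the pair is linked and $P_0$ otherwise. We determine the minimax operator norm risk, up to constants, for every pair $(P_0,P_1)$. The result assumes $T$ independent Gaussian observations of $N$ variables, a well-conditioned covariance matrix with sufficiently sparse unlinked correlations, and at most $c_1$ links per variable, where $N^\epsilon\le c_1\le N^{1/2-\epsilon}$ and $c_1\log N\le T$. A new reweighted estimator attains the rate. Under exact sparsity, a network that misses half of the links, and almost all of whose reported links are false, can still reduce the error from $c_1\sqrt{\log N/T}$ to $\sqrt{c_1\log N/T}$. Network Guided Thresholding does not achieve this reduction at any fixed threshold. We also adapt to unknown score laws on small alphabets and give an upper bound for mixing, non-Gaussian factor residuals.

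**Keywords:** Noisy network; large covariance matrix; thresholding; minimax rate.

**JEL Classification:** C13, C58

## 1 Introduction

Suppose that we observe $N$ asset returns over $T$ periods and want their covariance matrix after removing common factors. If each asset is correlated with at most $c_1$ others, thresholding has operator norm error of order $c_1\delta$, where

$$\delta=\sqrt{\log N/T}.$$

News co-mentions, shared analysts and industry codes indicate which pairs are correlated. Such sources miss many links and report many spurious ones, so their value depends on how much error an estimator can tolerate.

Ge et al. (2024) propose *Network Guided Thresholding*, which leaves the reported pairs untouched and thresholds the others at a level $\lambda$. Their Theorem 1 bounds its error by a multiple of

$$c_0\lambda^{1-q}+c_1\delta+c_1\varrho_T. \tag{1}$$

Here $(q,c_0)$ describes the small correlations, and $c_1\varrho_T$ bounds the numbers of missed and of false links in each row. These numbers are integers, so (1) vanishes only when the network is eventually exact. Even then, the term $c_1\delta$ is what thresholding achieves without a network.

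This paper treats the network as a noisy measurement of arbitrary quality. In the Gaussian setting of Assumption 2, Theorem 1 replaces (1) by the minimax rate for every law of independent link noise. For example, let a true link be reported with probability $p$ and a false one with probability $\zeta<p$. When $c_0=0$, the squared risk is of order

$$\frac{c_1}{T}+\min\left\{c_1^2\delta^2,\ \frac{1-p}{p}\,c_1\delta^2+\frac{c_1^2}{T}\log\Big(1+\frac{N\zeta}{c_1^2p^2}\Big)\right\}, \tag{2}$$

capped at one. The upper and lower bounds agree, including the logarithms.

The rate is attained by *Network Reweighted Thresholding*. Thresholding removes part of each sample correlation. We restore that part with a weight whose mean is one on true links and zero elsewhere. Missed links then produce centered noise in place of bias, and the size of this noise grows like $\sqrt{c_1}$ rather than $c_1$. The optimal weight depends on both the score and the size of the sample correlation.

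**Literature Review:** Thresholding was analyzed by Bickel and Levina (2008) and Rothman et al. (2009), and for factor residuals by Fan et al. (2011). Cai and Zhou (2012) found the minimax rate without a network, and our lower bound builds on their two-directional construction. Fan et al. (2016) and Bien (2019) use a known sector structure or graph. Levina and Vershynin (2012) and Chen et al. (2012) obtain square-root dependence on sparsity, up to logarithms, for a fixed mask. Their bounds do not address the bias from links that the mask omits.

Several ingredients come from elsewhere. Balachandran et al. (2013) center and rescale a noisy adjacency matrix, and our correction has the form of augmented inverse probability weighting (Robins et al., 1994). Banerjee et al. (2020) use side information to set thresholds for sparse vectors. Trimming heavy rows of a random matrix goes back to Feige and Ofek (2005); see also Le et al. (2017). Benaych-Georges et al. (2020) use small entry variances to suppress cycles in moment calculations, as we do in Lemma 5. Our contribution is the rate for general score laws, together with the estimator and the lower bound that establish it.

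Section 2 describes the model and the estimator. Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

**Notation:** $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ the Frobenius norm and $\circ$ the entrywise product. We write $x\wedge y=\min(x,y)$ and $x_+=\max(x,0)$, and set $0^0=0$. An unordered pair of distinct indices is written $e=\{i,j\}$. The positive constants $a$ and $A$ may change from line to line, and $\asymp$ means equality up to such constants.

## 2 Model Setup

Returns follow $\boldsymbol y_t=\boldsymbol\beta_0+\boldsymbol B\boldsymbol f_t+u_t$ with observed factors $\boldsymbol f_t$. The target is $\Sigma=\operatorname{Var}(u_t)=DRD$, where $R=[r_{ij}]$ is the correlation matrix. The least squares residuals $\hat u_t$ give

$$\hat\Sigma=\frac1T\sum_{t=1}^T\hat u_t\hat u_t^\top=[\hat\sigma_{ij}]=\hat D\hat R\hat D,\qquad \hat R=[\hat r_{ij}].$$

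### 2.1 Covariance Class and Network

Let $L$ be a symmetric zero-one matrix with unit diagonal that records the true links. Fix $M\ge2$, $q\in[0,1)$, $l\in(0,1)$, $c_0\ge0$ and an integer $c_1$. The class $\mathcal U$ consists of the pairs $(\Sigma,L)$ such that the eigenvalues of $\Sigma$ lie in $[1/M,M]$ and, for all $i$,

$$\sum_jL_{ij}\le c_1,\qquad \sum_{j:L_{ij}=0}|r_{ij}|^q\le c_0,\qquad \max_{j:L_{ij}=0}|r_{ij}|\le l .$$

The class of Ge et al. (2024), under their eigenvalue condition, is the subclass with $L_{ij}=1\{|r_{ij}|>l\}$. We put $\psi_0=c_0(l\wedge\delta)^{1-q}$.

The auxiliary data consist of a score $W_e$ for each pair, such as an indicator or a count of co-mentions.

**Assumption 1.** *The scores are independent of each other and of the returns and factors. The law of $W_e$ is $P_1$ if $L_e=1$ and $P_0$ if $L_e=0$.*

Write $E_b$ and $\operatorname{Var}_b$ for moments under $P_b$, and $f_b$ for densities with respect to a common measure. For integers $1\le x\le\log N$, define

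$$n_x=N\exp(-x),\qquad \pi_x=\frac{c_1f_1}{c_1f_1+n_xf_0},\qquad \vartheta_x=E_1\pi_x ,$$

with $0/0=0$. Informally, $n_x$ counts the unlinked pairs in a row whose sample correlation has size of order $\sqrt{x/T}$. Then $\pi_x$ is the posterior probability that a pair of this size is linked. The quality of the network is summarized by

$$\kappa_x=\min\Big\{c_1^2,\ c_1\frac{1-\vartheta_x}{\vartheta_x}\Big\},\qquad \Lambda=\max_{1\le x\le\log N}x\kappa_x. \tag{3}$$

### 2.2 Network Reweighted Thresholding

Let $s_\lambda$ be a generalized thresholding function: $|s_\lambda(t)|\le|t|$, $|s_\lambda(t)-t|\le\lambda$, and $s_\lambda(t)=0$ for $|t|\le\lambda$. Take $\lambda=A_1\delta$ with a large constant $A_1$, and put $g_e=\hat r_e-s_\lambda(\hat r_e)$. The estimators below have the form $\hat D\check R\hat D$, where $\check R$ has unit diagonal.

For a binary network $\hat L$, the estimator $\hat\Sigma^{\mathcal T}_{\hat L}$ of Ge et al. (2024) has $\check r_e=s_\lambda(\hat r_e)+\hat L_eg_e$. Our basic estimator $\hat\Sigma_w$ has

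$$\check r_e=s_\lambda(\hat r_e)+w(W_e)g_e,\qquad\text{where } E_0w=0,\ E_1w=1. \tag{4}$$

For binary scores this means $w(z)=(z-\zeta)/(p-\zeta)$.

Two refinements give the exact rate. First, the weight depends on the size of $\hat r_e$. With $\epsilon$ as in Assumption 2 below, let

$$\bar x=\lfloor\epsilon\log N\rfloor,\qquad x_e=\bar x\wedge\big(1+\lfloor T\hat r_e^2/16\rfloor\big),\qquad Z_e=w_{x_e}(W_e)\,g_e,$$

where

$$w_x=\frac{\pi_x-E_0\pi_x}{\vartheta_x-E_0\pi_x}\ \text{ if }\kappa_x<c_1^2,\qquad w_x=0\ \text{ otherwise}.$$

Second, each row has a budget for its corrections. Set $\varsigma^2=A_2\Lambda/T$ if $\Lambda>c_1\log N$, with $A_2$ a large constant, and set $\varsigma=\infty$ otherwise. List the pairs by decreasing $|\hat r_e|$, breaking ties lexicographically. Write $e'\preceq e$ if $e'$ comes no later than $e$. For $i\in e$, define

$$S_{ie}=\varsigma^{-2}\sum_{e'\ni i,\ e'\preceq e}Z_{e'}^2,\qquad \chi_{ie}=1\wedge(4-S_{ie})_+. \tag{5}$$

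The *Network Reweighted Thresholding Estimator* $\hat\Sigma^{\mathcal W}$ has

$$\check r_e=s_\lambda(\hat r_e)+\chi_{ie}\chi_{je}Z_e,\qquad e=\{i,j\}. \tag{6}$$

## 3 Main Results

### 3.1 The Minimax Rate

**Assumption 2.** *(a) The vectors $u_t$ are i.i.d. $N(0,\Sigma)$ and observed, so that $\hat u_t=u_t$.*

*(b) For a fixed $\epsilon\in(0,1/4)$,*

$$N^\epsilon\le c_1\le N^{1/2-\epsilon},\qquad c_1\log N\le T,\qquad c_0\le N^{1/2-\epsilon}(l\wedge\delta)^q.$$

**Remark:** Condition (a) covers a model with $K$ observed factors independent of the Gaussian errors. An orthogonal transformation of its residuals gives $T-K-1$ i.i.d. $N(0,\Sigma)$ vectors. Condition (b) allows $c_1\gg\sqrt T$, where consistent estimation without a network is impossible.

Let $\mathcal R=\inf_{\tilde\Sigma}\sup_{\mathcal U}E\|\tilde\Sigma-\Sigma\|^2$, where the infimum is over all functions of the sample and the scores.

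**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, and put*

$$\Psi^2=\psi_0^2+\frac{c_1+\Lambda}{T}.$$

*There are constants $a,A,N_0$, depending only on $\epsilon$ and $M$, such that for all $N\ge N_0$ and all $P_0,P_1$,*

$$a\,(1\wedge\Psi^2)\le\mathcal R\le A\,(1\wedge\Psi^2).$$

*For suitable $A_1,A_2$, the upper bound is attained by $\hat\Sigma^{\mathcal W}$ with its eigenvalues clipped to $[1/M,M]$. If $l<1/(8\sqrt T)$, both bounds also hold on the subclass with $L_{ij}=1\{|r_{ij}|>l\}$.*

**Remark:** The laws $P_0$ and $P_1$ may depend on $N$ and $T$ in any way. If they are mutually singular, then $\Lambda=0$. If they are equal, then $\Lambda\asymp c_1^2\log N$, which agrees with Cai and Zhou (2012).

### 3.2 Binary and Weighted Networks

**Corollary 1.** *In the setting of Theorem 1, let $P_1=\operatorname{Ber}(p)$ and $P_0=\operatorname{Ber}(\zeta)$ with $0\le\zeta<p\le1$. Then $\Psi^2$ has the order of $\psi_0^2$ plus the expression (2).*

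**Remark:** Suppose that $c_0=0$ and $c_1\delta\le1$. The network improves the order of the risk if and only if

$$c_1p\to\infty\quad\text{and}\quad N\zeta\le(c_1p)^2N^{o(1)}.$$

A vanishing fraction of the true links is therefore enough. The number of false links per row may be as large as the square of the number of correctly reported ones. A fixed false positive probability, however, gives no improvement in rate.

The next result shows that these gains require a change of estimator.

**Proposition 1.** *In the setting of Corollary 1, for every deterministic $\lambda\ge0$ and every generalized thresholding function,*

$$\sup_{\mathcal U}E\|\hat\Sigma^{\mathcal T}_{\hat L}-\Sigma\|^2\ge a(1-p)^2(1\wedge c_1^2\delta^2).$$

For instance, take $c_0=0$, $p=1/2$ and $\zeta=c_1\log N/N$. Network Guided Thresholding has squared risk at least of order $1\wedge c_1^2\delta^2$, while $\mathcal R\asymp c_1\delta^2$.

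**Remark:** Converting counts into a binary network can lose an unbounded factor. Let $c_0=0$, $c_1^2\le T$ and $J=\lfloor\frac14\log_2c_1\rfloor$. For $z=1,\dots,J$, set $P_1(z)=2^{-z}$ and $P_0(z)=4^{-z}c_1^2/N$, with the remaining mass at zero. Then

$$\vartheta_x\ge\sum_{z=1}^J\frac1{2^z+c_1\exp(-x)}\ge\frac{J}{c_1^{1/4}+c_1\exp(-x)},$$

so $\mathcal R\le Ac_1^2/(T\log N)$. Any nontrivial binary recoding reports, up to relabeling, a set of positive scores. If $z$ is its smallest element, then $p\le2^{1-z}$ and $N\zeta\ge4^{-z}c_1^2$. By Corollary 1, the minimax risk after recoding is at least $ac_1^2/T$.

### 3.3 Unknown Network Quality

**Theorem 2.** *In the setting of Theorem 1, suppose that the scores take values in a known set of at most $N^{\epsilon/2}$ points. There is an estimator that depends only on $\epsilon$, $M$ and this set, and has risk at most $A(1\wedge\Psi^2)$ on $\mathcal U$ for all $P_0,P_1$ and all admissible $q,l,c_0,c_1$.*

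In particular, neither $p$ nor $\zeta$ needs to be known. This estimator searches a large grid, and we make no claim of computational efficiency for it.

### 3.4 Dependent Data and Arbitrary Errors

We now drop Assumption 2.

**Assumption 3.** *(a) The process $u_t$ is centered, strictly stationary and $\alpha$-mixing. For positive constants $\phi_1,\dots,\phi_4$, it satisfies $\alpha(t)\le\exp(-\phi_1t^{\phi_2})$ and $P(|u_{it}|>y)\le2\exp(-\phi_3y^{\phi_4})$.*

*(b) We have $\delta\to0$. With probability at least $1-\eta$,*

$$\max_{i,j}|\hat\sigma_{ij}-\sigma_{ij}|\le A_0\delta\quad\text{and}\quad\max_i\frac1T\sum_t(\hat u_{it}-u_{it})^2\le A_0a_T^2.$$

*(c) The observed scores may be altered in any way, possibly depending on the data. With probability at least $1-\eta$, each index belongs to at most $m$ altered pairs.*

**Remark:** Conditions (a) and (b) are taken from Assumption 1 of Ge et al. (2024) and the entrywise bound used in their proof.

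**Theorem 3.** *Suppose that Assumptions 1 and 3 hold, $(\Sigma,L)\in\mathcal U$, and $A_1$ is sufficiently large. Let $w$ in (4) be bounded, and put*

$$V=c_1\operatorname{Var}_1w+N\operatorname{Var}_0w,\qquad \gamma=\frac{c_1}{T}(\log NT)^{1+2/\phi_2+2/\phi_4},\qquad \omega=c_1\delta\wedge(\sqrt\gamma+\gamma+c_1a_T^2).$$

*For large $T$, with probability at least $1-2\eta-AN^{-2}$,*

$$\|\hat\Sigma_w-\Sigma\|\le A\Big\{\psi_0+\omega+\delta\sqrt V+\delta\|w\|_\infty\big(m+1_{\{V>0\}}\sqrt{\log N}\big)\Big\},$$

*where $A$ depends only on $M,A_0,A_1$ and $\phi_1,\dots,\phi_4$.*

**Remark:** The setting of (1) is the case $p=1$, $\zeta=0$, $m=2c_1\varrho_T$. The bound then becomes $\psi_0+\omega+c_1\varrho_T\delta$. Each term is at most its counterpart in (1), whichever $\lambda\ge l$ is used there. For a general binary network, $V\le\{c_1p(1-p)+N\zeta\}/(p-\zeta)^2$, so tolerance of a mostly wrong network does not depend on Gaussianity.

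## 4 Conclusion

A network need not identify individual links to improve covariance estimation. Under Assumptions 1 and 2, its value is determined up to constants by the quantity $\Lambda$, and reweighting extracts all of that value. The exact rate is proved for independent Gaussian observations, polynomial sparsity below $\sqrt N$, and scores whose law depends only on whether a pair is linked. Outside this setting we have only the upper bound of Theorem 3, and we have not studied numerical performance.

## References

P. Balachandran, E. Airoldi and E. Kolaczyk. Inference of network summary statistics through network denoising. arXiv:1310.0423, 2013.

A. S. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Annals of Probability*, 44:2479–2506, 2016.

T. Banerjee, G. Mukherjee and W. Sun. Adaptive sparse estimation with side information. *JASA*, 115:2053–2067, 2020.

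F. Benaych-Georges, C. Bordenave and A. Knowles. Spectral radii of sparse random matrices. *Annales de l'IHP, Probabilités et Statistiques*, 56, 2020.

P. J. Bickel and E. Levina. Covariance regularization by thresholding. *Annals of Statistics*, 36:2577–2604, 2008.

J. Bien. Graph-guided banding of the covariance matrix. *JASA*, 114:782–792, 2019.

T. T. Cai and H. H. Zhou. Optimal rates of convergence for sparse covariance matrix estimation. *Annals of Statistics*, 40:2389–2420, 2012.

R. Y. Chen, A. Gittens and J. A. Tropp. The masked sample covariance estimator: an analysis using matrix concentration inequalities. *Information and Inference*, 1, 2012.

L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

J. Fan, A. Furger and D. Xiu. Incorporating global industrial classification standard into portfolio allocation. *Journal of Business & Economic Statistics*, 34:489–503, 2016.

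J. Fan, Y. Liao and M. Mincheva. High-dimensional covariance matrix estimation in approximate factor models. *Annals of Statistics*, 39, 2011.

U. Feige and E. Ofek. Spectral techniques applied to sparse random graphs. *Random Structures & Algorithms*, 27, 2005.

H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability*, 20, 1992.

S. Ge, S. Li, O. Linton, W. Liu and W. Su. Should we augment large covariance matrix estimation with auxiliary network information? Working paper, September 20, 2024.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 58:13–30, 1963.

I. A. Ibragimov. Some limit theorems for stationary processes. *Theory of Probability and Its Applications*, 7, 1962.

C. M. Le, E. Levina and R. Vershynin. Concentration and regularization of random graphs. *Random Structures & Algorithms*, 51, 2017.

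E. Levina and R. Vershynin. Partial estimation of covariance matrices. *Probability Theory and Related Fields*, 153, 2012.

J. M. Robins, A. Rotnitzky and L. P. Zhao. Estimation of regression coefficients when some regressors are not always observed. *JASA*, 89, 1994.

A. J. Rothman, E. Levina and J. Zhu. Generalized thresholding of large covariance matrices. *JASA*, 104:177–186, 2009.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.

# Appendices

## A Proofs

Throughout, $N$ is large whenever Assumption 2 is in force. Besides Gaussian concentration and the scalar Bernstein inequality, we use the following results.

**(F1)** (Bandeira and van Handel, 2016, Corollary 3.12 and Remark 3.13.) Let $X$ be symmetric and $N\times N$, with independent centered entries on and above the diagonal. If $|X_{ij}|\le b$ and $\max_i\sum_jEX_{ij}^2\le v$, then $P(\|X\|>A\sqrt v+t)\le N\exp(-at^2/b^2)$.

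**(F2)** (Their Theorem 3.1, with Gaussian concentration.) If $\Xi$ has i.i.d. standard normal entries, then $E\|L\circ\Xi\|^2\le A(c_1+\log N)$.

**(F3)** (Finner, 1992.) If $F_i\ge0$ are functions of independent variables, and each variable enters at most two of them, then $E\prod_iF_i\le\prod_i(EF_i^2)^{1/2}$.

**(F4)** (Tropp, 2012.) Let $Y_t$ be independent, centered, symmetric $N\times N$ matrices with $\|Y_t\|\le b$ and $\|\sum EY_t^2\|\le v$. Then $P(\|\sum Y_t\|\ge y)\le2N\exp\{-y^2/(2v+2by/3)\}$.

**(F5)** (Ibragimov, 1962.) If $X$ and $Y$ are bounded functions of the past and the future, separated by $h$ periods, then $|\operatorname{Cov}(X,Y)|\le4\alpha(h)\|X\|_\infty\|Y\|_\infty$.

The estimators (4) and (6) are equivariant under rescaling of the variables. In bounding their errors we may therefore take $\Sigma=R$, with $\|R\|\le M^2$. Put

$$\Delta=\hat\Sigma-\Sigma,\qquad \mathcal G=\{1/2\le\hat\sigma_{ii}\le2\text{ for all }i\}.$$

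Under Assumption 2, $P(\mathcal G^c)\le2N\exp(-aT)$. Arrays indexed by pairs are read as symmetric matrices with zero diagonal.

### A.1 Preliminary Lemmas

**Lemma 1.** *On $\mathcal G$, the estimator that uses the true links satisfies*

$$\|\hat\Sigma^{\mathcal T}_L-\Sigma\|\le\|L\circ\Delta\|+9A_1\psi_0+9\Big(\sum_{i,j}\Delta_{ij}^21\{|\Delta_{ij}|>\lambda/4\}\Big)^{1/2}.$$

*Proof.* Where $L_{ij}=1$, the error is $\Delta_{ij}$. Elsewhere the estimate is $h_{ij}=(\hat\sigma_{ii}\hat\sigma_{jj})^{1/2}s_\lambda(\hat r_{ij})$. On $\mathcal G$,

$$|h_{ij}-\hat\sigma_{ij}|\le2\lambda,\qquad h_{ij}=0\ \text{ if }|\hat\sigma_{ij}|\le\lambda/2. \tag{7}$$

If $|\Delta_{ij}|>\lambda/4$, the error is at most $9|\Delta_{ij}|$. Otherwise it equals $|r_{ij}|$ when $|r_{ij}|\le\lambda/4$, and it is at most $9\lambda/4$ when $|r_{ij}|>\lambda/4$. In both of these cases it is at most

$$9(|r_{ij}|\wedge\lambda)\le9A_1|r_{ij}|^q(l\wedge\delta)^{1-q}.$$

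Bound the first group of errors by its Frobenius norm and the second by its largest row sum. □

**Lemma 2.** *Under Assumption 2, $E\|L\circ\Delta\|^2\le Ac_1/T$.*

*Proof.* We decouple as in Levina and Vershynin (2012). Let $U$ be the $T\times N$ data matrix and $U'$ an independent copy. By rotation invariance, $U^\top U-U'^\top U'$ has the law of $U^\top U'+U'^\top U$. Jensen's inequality gives

$$T^2E\|L\circ\Delta\|^2\le4E\|L\circ U^\top U'\|^2.$$

Enlarging the covariance of a centered Gaussian vector amounts to adding independent centered noise, so it increases the mean of any convex function. We may thus replace $U,U'$ by $MG,MG'$, where $G,G'$ are independent standard Gaussian matrices.

Let $G_{(j)}$ consist of the columns $i$ of $G$ with $L_{ij}=1$. Given $G$, the columns of $L\circ G^\top G'$ are independent Gaussian vectors. On its support, column $j$ has covariance at most $\|G_{(j)}\|^2I$. The same comparison and (F2) yield

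$$E\|L\circ G^\top G'\|^2\le E\max_j\|G_{(j)}\|^2\cdot E\|L\circ\Xi\|^2\le A(T+c_1+\log N)(c_1+\log N).$$

The claim follows from $\log N\le c_1\le T$. □

**Lemma 3.** *Under Assumption 2, if $x\le\bar x$ and $\kappa_x<c_1^2$, then $E_0w_x=0$, $E_1w_x=1$, and*

$$c_1\operatorname{Var}_1w_x+n_x\operatorname{Var}_0w_x\le4\kappa_x,\qquad |w_x|\le2(1+\kappa_x/c_1).$$

*Proof.* We have $n_x\ge N^{1-\epsilon}\ge2c_1^2$ and $1-\vartheta_x<c_1\vartheta_x$. Hence $E_0\pi_x=c_1(1-\vartheta_x)/n_x\le\vartheta_x/2$, so the denominator of $w_x$ is at least $\vartheta_x/2$. Moreover,

$$c_1E_1\pi_x^2+n_xE_0\pi_x^2=c_1\vartheta_x,$$

which gives $c_1\operatorname{Var}_1\pi_x+n_x\operatorname{Var}_0\pi_x\le c_1\vartheta_x(1-\vartheta_x)$. Finally, $0\le\pi_x\le1$ and $1/\vartheta_x=1+\kappa_x/c_1$. □

**Lemma 4.** *Let $\mathcal H=\{\max_i\sum_{e\ni i}\exp(x_e)\le20N\}$. Under Assumption 2, $P(\mathcal G\cap\mathcal H^c)\le N^{-5}$.*

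*Proof.* Fix $i$. Regressing the other variables on variable $i$ gives

$$\hat\sigma_{ij}=r_{ij}\hat\sigma_{ii}+(\hat\sigma_{ii}/T)^{1/2}z_j,$$

where $z$ is centered Gaussian with covariance at most $R$. On $\mathcal G$ it follows that $T\hat r_{ij}^2\le8Tr_{ij}^2+4z_j^2$.

Since $\sum_{j:L_{ij}=0}(|r_{ij}|\wedge\delta)\le\psi_0$, at most $c_1+\sqrt T\psi_0\le\sqrt N$ indices have $Tr_{ij}^2>1$. They contribute at most $N^{1/2+\epsilon}\le N$ to the sum. The other indices contribute at most $\exp(3/2)F(z)^2$, where

$$F(z)^2=\sum_j\big\{N^\epsilon\wedge\exp(z_j^2/4)\big\}.$$

Here $EF^2\le\sqrt2N$, and $F$ has Lipschitz constant at most $(N^\epsilon\log N)^{1/2}$. Gaussian concentration gives $P(F>2\sqrt N)\le\exp(-aN^{1-\epsilon}/\log N)$. Take a union bound over $i$. □

The next lemma shows that the budgets remove the logarithmic term implicit in (F1).

**Lemma 5.** *Let $Z_e$ be independent variables with*

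$$|Z_e|\le1,\qquad EZ_e^2\le N^{-\epsilon},\qquad \max_i\sum_{e\ni i}EZ_e^2\le1.$$

*Define $\chi_{ie}$ by (5), with $\varsigma=1$ and any fixed ordering of the pairs. Then $Y_e=\chi_{ie}\chi_{je}(Z_e-EZ_e)$ satisfies $E\|Y\|^2\le A$, where $A$ depends only on $\epsilon$.*

*Proof. Step 1: symmetrization.* Let $Z'$ be an independent copy of $Z$, with partial sums $S'_{ie}$ and expectation $E'$. Put

$$t_{ie}=S_{ie}+S'_{ie},\qquad b_i=4+\sum_{e\ni i}Z_e'^2.$$

Then $|\chi_{ie}-\chi_{ie'}|\le|t_{ie}-t_{ie'}|$ and $0\le\chi_{ie}\le(b_i-t_{ie})_+$. Linear interpolation therefore gives a 1-Lipschitz function $\varphi_i$ on $[0,\infty)$ that vanishes on $[b_i,\infty)$ and has $\varphi_i(t_{ie})=\chi_{ie}$. In $L^2[0,\infty)$, define

$$h_{ie}(t)=(1+t)^{-3/2}1\{t\ge t_{ie}\},\qquad k_i(t)=-(1+t)^{3/2}\frac{d\varphi_i}{dt}(t).$$

These functions satisfy

$$\langle h_{ie},k_i\rangle=\chi_{ie},\qquad \|h_{ie}\|^2=\tfrac12(1+t_{ie})^{-2},\qquad \|k_i\|^2\le(1+b_i)^4.$$

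Since $\exp(t)\le1+2t$ on $[0,1]$, we have $E'\exp(b_i)\le\exp(6)$. Hence $E'\|k_i\|^4\le A$.

Let $\mathcal X$ be the self-adjoint operator on $(L^2)^N$ with zero diagonal blocks and rank-one blocks

$$\mathcal X_{ij}=(Z_e-Z_e')\,h_{ie}\otimes h_{je}.$$

For a unit vector $v\in\mathbb R^N$, put $\tilde v=(v_ik_i)_i$. Then $v^\top Yv=E'\langle\tilde v,\mathcal X\tilde v\rangle$ and $E'\|\tilde v\|^4\le A$. By Cauchy–Schwarz, $\|Y\|^2\le AE'\|\mathcal X\|^2$.

*Step 2: reduction to even walks.* Put $z_e=\|\mathcal X_{ij}\|$ and $y_e=(Z_e^2+Z_e'^2)/2$. Then $z_e^2\le y_e(1+t_{ie})^{-2}$. The increment of $t_{ie}$ at $e$ is $2y_e$, so

$$z_e^2\le y_e,\qquad \sum_{e\ni i}z_e^2\le\int_0^\infty(1+t)^{-2}dt=1. \tag{8}$$

Exchanging $Z_e$ and $Z'_e$ preserves the joint law and all the functions $h$. It changes the sign of the two blocks belonging to $e$ only. Let $k=\lceil\log N\rceil$. In the expansion of $E\operatorname{tr}\mathcal X^{2k}$, only closed walks that use every edge an even number of times remain. Each contributes at most $E\prod_{\text{steps}}z_e$, because the blocks have rank one.

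*Step 3: counting the walks.* Fix the starting point $i$ and the connected graph $\Gamma$ traced by the walk. It has $n\le k+1$ vertices and $n-1+s\le k$ edges. Choose a spanning tree rooted at $i$, and let $d_u$ be the number of children of $u$. Put $a_e=d_u^{-1/2}$ on the edges from $u$ to its children, and $a_e=1$ on the $s$ other edges.

The matrices $[a_e]$ and $[z_e]$, restricted to $\Gamma$, each have norm at most $2+s$. Indeed, the parent-to-child part has orthogonal rows of norm at most one, by construction or by (8). Each additional edge adds at most one to the norm.

Replace $z_e$ by $a_e$ at the first two traversals of each edge, and bound both by $a_e+z_e$. The total weight of the even walks from $i$ that trace $\Gamma$ is then at most

$$(4+2s)^{2k}\prod_{e\in\Gamma}\frac{z_e^2}{a_e^2}\le(4+2s)^{2k}\,3^k\prod_ud_u!\prod_{e\in\Gamma}y_e,$$

where we used $d^d\le3^dd!$. The $y_e$ are independent with means $EZ_e^2$.

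Take expectations and sum over the $s$ additional edges, which gives a factor of at most $(k^2N^{-\epsilon})^s$. The factor $\prod_ud_u!$ turns the sum over rooted trees into a sum over labeled ordered trees. There are at most $4^k$ ordered shapes on $n$ vertices. For each shape, summing $\prod EZ_e^2$ over the labels, starting from the leaves, gives at most one. Hence

$$E\operatorname{tr}\mathcal X^{2k}\le N(k+1)^2\,12^k\max_{s\ge0}(4+2s)^{2k}(k^2N^{-\epsilon})^s.$$

For large $N$ we have $k^2N^{-\epsilon}\le\exp(-\epsilon k/2)$. Since $(4+2s)\exp(-\epsilon s/4)$ is bounded, the right side is at most $A^{2k}$. Thus $E\|\mathcal X\|^2\le A$. □

### A.2 Proof of Theorem 1: Upper Bound

Write $\hat\Sigma^{\mathcal W}=\hat\Sigma^{\mathcal T}_L+\hat DC\hat D$, where $C_e=\chi_{ie}\chi_{je}Z_e-L_eg_e$.

*The exceptional events.* By Lemma 3, $\|\hat\Sigma^{\mathcal W}\|\le AN^2\max_i\hat\sigma_{ii}$ and $\|C\|\le AN^2\delta$. By Cauchy–Schwarz, $\mathcal G^c$ contributes at most $AN^5\exp(-aT)\le A/T$ to the risk. By Lemma 4, $E\|C\|^21_{\mathcal G\cap\mathcal H^c}\le A/T$.

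*The estimator with the true links.* For large $A_1$, Bernstein's inequality gives $P(|\Delta_{ij}|>\lambda/4)\le N^{-4}$. Also $E\Delta_{ij}^4\le A/T^2$. Lemmas 1 and 2 yield

$$E\|\hat\Sigma^{\mathcal T}_L-\Sigma\|^21_{\mathcal G}\le A(\psi_0^2+c_1/T).$$

*The network error.* Fix a sample in $\mathcal G\cap\mathcal H$, so that expectations are now over the scores. Since $\|\hat D\|^2\le2$, it remains to prove $E\|C\|^2\le A(c_1+\Lambda)/T$.

From $|g_e|\le2|\hat r_e|\wedge\lambda$ and the definition of $x_e$,

$$g_e^2\le A_3x_e/T,$$

where $A_3$ depends only on $A_1$ and $\epsilon$. By Lemma 3, $EZ_e=L_eg_e1\{\kappa_{x_e}<c_1^2\}$ and

$$\operatorname{Var}Z_e\le\frac{4A_3\Lambda}{T}\Big\{\frac{L_e}{c_1}+\frac{\exp(x_e)}{N}\Big\},\qquad Z_e^2\le\frac{4A_3x_e}{T}\Big(1+\frac{\kappa_{x_e}}{c_1}\Big)^2. \tag{9}$$

On $\mathcal H$, the variances in each row sum to at most $84A_3\Lambda/T$. Decompose

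$$C_e=(EZ_e-L_eg_e)+\chi_{ie}\chi_{je}(Z_e-EZ_e)-(1-\chi_{ie}\chi_{je})EZ_e. \tag{10}$$

The first term is nonzero only on links with $\kappa_{x_e}=c_1^2$, and there $x_e\le\Lambda/c_1^2$. Its absolute row sums are therefore at most $(A_3\Lambda/T)^{1/2}$.

*Case 1: $\Lambda\le c_1\log N$.* Here $\chi\equiv1$, so the third term vanishes. By (9), $|Z_e|\le A\log N/\sqrt T$. Integrating (F1), the second term has mean squared norm at most $A(\Lambda+\log^3N)/T$. This suffices because $\log^3N\le c_1$.

*Case 2: $\Lambda>c_1\log N$.* Now $x(1+\kappa_x/c_1)\le2\Lambda/c_1$ and $1+\kappa_x/c_1\le2c_1$ for every $x$. Also $(EZ_e)^2\le L_eA_3\Lambda/(c_1T)$. Put $d_e=c_1^2x_e/\Lambda$. For $A_2\ge85A_3$, (9) gives

$$\frac{Z_e^2}{\varsigma^2}\le1\wedge\frac1{d_e},\qquad \frac{EZ_e^2}{\varsigma^2}\le N^{-\epsilon},\qquad \sum_{e\ni i}\frac{EZ_e^2}{\varsigma^2}\le1.$$

By Lemma 5, the second term of (10) has mean squared norm at most $A\varsigma^2$.

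For the third term, let $\nu_i=\max\{d_e:e\ni i,\ \chi_{ie}<1\}$, with $\nu_i=0$ if this set is empty. The pairs are listed in nonincreasing order of $d_e$. Hence $\nu_i\ge y>0$ implies

$$\varsigma^{-2}\sum_{e\ni i,\ d_e\ge y}Z_e^2>3.$$

Each summand, divided by $\varsigma^2$, is at most $1/y$. The moment generating function of the left side at $y$ is thus at most $\exp(2y)$. It follows that $P(\nu_i\ge y)\le\exp(-y)$ and $E\exp(\nu_i/2)\le2$.

Each score enters at most two of the $\nu_i$. By (F3), $E\exp(\frac14\sum_iL_{ij}\nu_i)\le2^{c_1/2}$, and so

$$E\max_j\sum_iL_{ij}\nu_i\le4\log(N2^{c_1/2})\le Ac_1.$$

The entries of the third term are bounded in absolute value by $(A_3\Lambda/T)^{1/2}c_1^{-1}L_{ij}(\sqrt{\nu_i}+\sqrt{\nu_j})$. By Cauchy–Schwarz,

$$\|\operatorname{diag}(\sqrt{\nu_i})\,L\|^2\le c_1\max_j\sum_iL_{ij}\nu_i.$$

The third term therefore has mean squared norm at most $A\Lambda/T$.

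We have proved $E\|\hat\Sigma^{\mathcal W}-\Sigma\|^2\le A\Psi^2$. On the original scale, clipping the eigenvalues at most doubles the error, by Weyl's inequality. It also makes the error at most $M$. □

### A.3 Proof of Theorem 1: Lower Bound

**Lemma 6.** *Let $1\le k\le d\le N/5$ be integers, and let $\mu>0$ satisfy $\mu^2kd\le1/4$. Consider correlation matrices with eigenvalues in $[1/2,3/2]$ and at most $d$ nonzero off-diagonal entries per row, all equal to $\mu$. Let the scores have law $P_1$ on these entries and $P_0$ elsewhere. Suppose that $P_1\ge(1-\vartheta)Q$ for some $\vartheta\in[0,1)$ and some probability measure $Q\ll P_0$, and put $\xi=E_0(dQ/dP_0)^2$. Then the minimax squared risk from $T$ Gaussian observations and the scores is at least*

$$\frac{\mu^2kd}{32}\Big[(1-\vartheta)^{-k}+\Big(1+\frac{5d\,\xi\exp(3T\mu^2)}{N}\Big)^k\Big]^{-1}.$$

*Proof. The prior.* Let $b=\lfloor N/4\rfloor\ge N/5$ and $n=\lceil2bk/d\rceil$. Then $n+b\le N$ and $n\le4bk/d$. Draw $k$-subsets $I_1,\dots,I_b$ of $\{1,\dots,n\}$ uniformly, subject to each index lying in at most $d$ of them. Given any of the other sets, at most $bk/d$ indices are saturated. Such families therefore exist. Conditionally on the others, $I_j$ is a uniform $k$-subset of a set $F$ with $|F|\ge bk/d\ge k$.

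Independently, draw $\theta$ uniformly from $\{0,1\}^b$. Let $H$ be the $n\times b$ matrix with columns $\mu\theta_j1_{I_j}$, and set

$$\Sigma=\begin{pmatrix}I&H\\H^\top&I\end{pmatrix},$$

padded with an identity block. The row sums of $HH^\top$ are at most $\mu^2kd\le1/4$, so $\Sigma$ is in the stated family.

Given an estimator $\tilde\Sigma$ with corresponding block $\tilde H$, put $\tilde\theta_j=1\{(\tilde H^\top1)_j>\mu k/2\}$. Then

$$\|\tilde\Sigma-\Sigma\|^2\ge\frac1n\|(\tilde H-H)^\top1\|^2\ge\frac{\mu^2k^2}{4n}\sum_j1\{\tilde\theta_j\ne\theta_j\}. \tag{11}$$

*Testing one coordinate.* Fix $j$ and condition on all other sets and coordinates of $\theta$. Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of the sample and scores for $\theta_j=0$ and $\theta_j=1$, averaged over $I_j$. Define $\mathbb Q$ like $\mathbb P_1$, but draw the scores of the $k$ links in column $j$ from $Q$. Then $\mathbb P_1\ge(1-\vartheta)^k\mathbb Q$. Using $y\wedge z\ge yz/(y+z)$ and then Jensen's inequality under $\mathbb Q$,

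$$\int d\mathbb P_0\wedge d\mathbb P_1\ge\Big[(1-\vartheta)^{-k}+\int\Big(\frac{d\mathbb Q}{d\mathbb P_0}\Big)^2d\mathbb P_0\Big]^{-1}. \tag{12}$$

*The second moment.* Let $\Sigma_0$ and $H_0$ correspond to $\theta_j=0$. The upper left block of $\Sigma_0^{-1}$ is $\Omega=\sum_{r\ge0}(H_0H_0^\top)^r$. It is symmetric, has nonnegative entries, and has row sums at most $4/3$.

After whitening by $\Sigma_0$, the covariance for $\theta_j=1$ and $I_j=S$ is $I+K_S$, where

$$K_S=h_S\iota^\top+\iota h_S^\top,\qquad h_S=\mu\Sigma_0^{-1/2}1_S,$$

and $\iota$ is coordinate vector $n+j$. We have $h_S\perp\iota$ and $h_S^\top h_{S'}=\mu^21_S^\top\Omega1_{S'}\in[0,1/3]$. By Gaussian integration, the product of the two sample likelihood ratios has mean

$$\det(I-K_SK_{S'})^{-T/2}=(1-h_S^\top h_{S'})^{-T}\le\exp(2T\mu^21_S^\top\Omega1_{S'}).$$

The scores contribute a factor $\xi^{|S\cap S'|}$, where $\xi\ge1$. The second moment in (12) is thus at most $E\exp(1_S^\top\Omega'1_{S'})$. Here $S,S'$ are independent uniform $k$-subsets of $F$, and $\Omega'=2T\mu^2\Omega+(\log\xi)I$.

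The row and column sums of $\Omega'$ are at most $t=3T\mu^2+\log\xi$. On $F\times F$, the matrix $\Omega'/t$ is therefore entrywise dominated by a doubly stochastic matrix, which is an average of permutation matrices. Jensen's inequality bounds the second moment by $E\exp(t|S\cap S'|)$. The hypergeometric moment generating function is at most the binomial one (Hoeffding, 1963, Theorem 4), so

$$E\exp(t|S\cap S'|)\le\Big(1+\frac{k\exp(t)}{|F|}\Big)^k\le\Big(1+\frac{5d\exp(t)}{N}\Big)^k.$$

Each error probability in (11) is at least half of (12). Finally, $b/n\ge d/(4k)$. □

We now obtain the three terms of $\Psi^2$ separately.

*The term $c_1/T$.* Let $\mu=1/(8\sqrt T)$. Take unit diagonal, $\sigma_{1j}=\sigma_{j1}=\pm\mu$ for $2\le j\le c_1$, and zeros elsewhere. Let $L$ be the common support, so the scores carry no information about the signs.

If $\Sigma$ and $\Sigma'$ differ in one sign, the Kullback–Leibler divergence of the samples is at most

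$$\tfrac T2\|\Sigma'^{-1/2}(\Sigma-\Sigma')\Sigma'^{-1/2}\|_F^2\le16T\mu^2=\tfrac14.$$

By Pinsker's inequality, each uniformly drawn sign is misidentified with probability at least $1/4$. The first row alone then gives $\mathcal R\ge(c_1-1)\mu^2/4$.

*The term $\Lambda/T$.* Fix $x\le\log N$ and write $\vartheta=\vartheta_x>0$. We may assume $\vartheta<1$, since otherwise $\kappa_x=0$. Let $Q$ have density $(1-\pi_x)f_1/(1-\vartheta)$. Since $(1-\pi_x)f_1=n_x\pi_xf_0/c_1$, we have $Q\ll P_0$, and Jensen's inequality gives

$$\xi=\frac{n_x}{c_1}\,\frac{E_1[\pi_x(1-\pi_x)]}{(1-\vartheta)^2}\le\frac{n_x}{c_1}\,\frac{\vartheta}{1-\vartheta}.$$

Apply Lemma 6 with $L$ the support of $\Sigma$ and

$$\mu^2=\frac{x}{4T},\qquad d=\Big\lfloor\frac{c_1}5\Big\rfloor,\qquad k=\Big\lfloor\min\Big\{d,\ \max\Big(1,\frac1{2\vartheta}\Big),\ \frac1{4\mu^2d}\Big\}\Big\rfloor.$$

Here $k\ge1$ because $c_1\log N\le T$. Also $5d\xi\exp(3T\mu^2)/N\le\vartheta/(1-\vartheta)$, so the bracket in Lemma 6 is at most $2(1-\vartheta)^{-k}$. Either $k=1$ or $k\vartheta\le1/2$. In both cases $(1-\vartheta)^k\ge(1-\vartheta)/2$, and so

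$$\mathcal R\ge\mu^2kd(1-\vartheta)/128.$$

For $\vartheta\le1/2$, this is at least $a\min\{\mu^2c_1^2,\mu^2c_1/\vartheta,1\}$. For $\vartheta>1/2$, it is at least $a\mu^2c_1(1-\vartheta)$. Thus $\mathcal R\ge a(1\wedge x\kappa_x/T)$ for every $x$.

*The term $\psi_0^2$.* Let $k_0=c_0(l\wedge\delta)^{-q}\le N^{1/2-\epsilon}$. If $k_0<1$, then $\psi_0^2\le\delta^2\le c_1/T$, which is already covered. Otherwise take

$$\mu=\sqrt{\epsilon/3}\,(l\wedge\delta),\qquad k=d=\lfloor k_0\wedge(2\mu)^{-1}\rfloor.$$

The matrices of Lemma 6 belong to $\mathcal U$ with $L=I$. All scores then have law $P_0$, so the lemma applies with $\vartheta=0$ and $\xi=1$. Its bracket is at most $1+\exp(5N^{-\epsilon})$. Hence $\mathcal R\ge a\mu^2k^2\ge a(1\wedge\psi_0^2)$.

The three bounds give $\mathcal R\ge a(1\wedge\Psi^2)$. In all three constructions, linked pairs have $|r_{ij}|\ge1/(8\sqrt T)$ and unlinked pairs have $|r_{ij}|\le l$. This proves the last statement of the theorem. □

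### A.4 Proof of Corollary 1

The case $(p,\zeta)=(1,0)$ is immediate. Otherwise write $\vartheta_x=\vartheta'+\vartheta''$, where $\vartheta'=c_1p^2/(c_1p+n_x\zeta)$ is the contribution of the score one. Since $\zeta<p$ and $\vartheta'\le p$,

$$\vartheta''\le\frac{(1-p)c_1}{n_x}\le\frac{1-\vartheta'}{2c_1}\qquad\text{for }x\le\bar x.$$

Thus $\vartheta_x/(1-\vartheta_x)$ lies between $\vartheta'/(1-\vartheta')$ and $2\vartheta'/(1-\vartheta')+1/c_1$. It follows that, for $x\le\bar x$,

$$\kappa_x\asymp c_1^2\wedge\Big\{\frac{c_1(1-p)}p+\frac{n_x\zeta}{p^2}\Big\}.$$

Since $\kappa_x$ is nonincreasing, $\Lambda\asymp\max_{x\le\bar x}x\kappa_x$. To finish, apply

$$\max_{1\le x\le\bar x}x\{1\wedge y\exp(-x)\}\asymp\log N\wedge\log(1+y)$$

with $y=N\zeta/(c_1p)^2$. □

### A.5 Proof of Proposition 1

Put $\lambda_0=\sqrt\epsilon\,\delta/6$, and let $h_{ij}$ be as in (7).

Suppose first that $\lambda\le\lambda_0$, and take $\Sigma=L=I$. Given the first variable, $\hat\sigma_{1j}$ is $N(0,\hat\sigma_{11}/T)$. The Gaussian tail gives $P(\mathcal G,\ |\hat\sigma_{1j}|\ge3\lambda_0)\ge N^{-\epsilon}$. On this event $|h_{1j}|\ge\lambda_0$. The first row therefore has expected squared error at least

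$$(N-1)(1-\zeta)N^{-\epsilon}\lambda_0^2\ge a(1-p)c_1^2\delta^2.$$

Suppose next that $\lambda>\lambda_0$. Take one fully linked block of size $k=\lfloor c_1\wedge(2\mu)^{-1}\rfloor\ge2$ with all correlations equal to $\mu=\lambda_0/4$, and the identity elsewhere. For $i\ne j$ in the block, $h_{ij}=0$ on $\mathcal G\cap\{|\Delta_{ij}|\le\mu\}$. This event has probability tending to one, since $T\mu^2\to\infty$. Also $Eh_{ij}^2\le E\hat\sigma_{ij}^2\le2\mu^2$, so $E|h_{ij}|\le\mu/2$ for large $N$.

Each off-diagonal estimate in the block thus has mean at most $p\mu+(1-p)\mu/2$, and the diagonal is unbiased. The constant unit vector on the block gives

$$\|E\hat\Sigma^{\mathcal T}_{\hat L}-\Sigma\|\ge(k-1)(1-p)\mu/2.$$

Jensen's inequality completes the proof. □

### A.6 Proof of Theorem 2

We use minimum distance selection in the manner of Devroye and Lugosi (2001). On the first $T_1=\lceil T/2\rceil$ observations, compute (6) for all choices

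$$w_x(z)\in N^{-5}\mathbb Z\cap[-N,N],\qquad T_1\varsigma^2\in\{2^j:0\le j\le2\log_2N\}\cup\{\infty\}.$$

The logarithm of the number of candidates is at most $AN^{\epsilon/2}\log^2N\le c_1$.

Section A.2 uses the condition $c_1\log N\le T$ only through $c_1\le T$, so it applies with $T_1$ observations. It also allows $A_2$ to be doubled, so the grid contains an admissible $\varsigma$, and this value satisfies $\varsigma\ge\lambda$.

Round the correct weights to the grid. Each $Z_e$ changes by at most $\lambda N^{-5}$, and $|Z_e|\le\lambda N$. Each $S_{ie}$ therefore changes by at most $2N^{-3}$, and $\check R$ changes by at most $5\lambda/N$ in norm. Since $E\max_i\hat\sigma_{ii}^2\le A$, some candidate $\Sigma_*$ has risk at most $A\Psi^2$.

For each pair of candidates, choose a unit eigenvector of their difference whose eigenvalue is largest in absolute value. Let $\mathcal V$ be the set of these vectors, and put $\|X\|_{\mathcal V}=\max_{v\in\mathcal V}|v^\top Xv|$. Let $\hat\Sigma'$ be the sample covariance of the remaining observations. Select the candidate $\tilde\Sigma$ that minimizes $\|\tilde\Sigma-\hat\Sigma'\|_{\mathcal V}$. Then

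$$\|\tilde\Sigma-\Sigma_*\|=\|\tilde\Sigma-\Sigma_*\|_{\mathcal V}\le2\|\Sigma_*-\Sigma\|+2\|\hat\Sigma'-\Sigma\|_{\mathcal V}.$$

The set $\mathcal V$ is independent of $\hat\Sigma'$, and $\log|\mathcal V|\le2c_1\le T$. Chi-square tail bounds give $E\|\hat\Sigma'-\Sigma\|_{\mathcal V}^2\le Ac_1/T$. Clip the eigenvalues of $\tilde\Sigma$ as in Section A.2. □

### A.7 Proof of Theorem 3

On the event in Assumption 3(b), $\mathcal G$ holds and $\max_{i,j}|\Delta_{ij}|\le\lambda/4$, provided that $T$ and $A_1$ are large. Lemma 1 gives

$$\|\hat\Sigma^{\mathcal T}_L-\Sigma\|\le\|L\circ\Delta\|+A\psi_0.$$

Consider the unaltered scores. Given the sample, the variables $\{w(W_e)-L_e\}g_e$ are independent, centered and bounded by $2\lambda\|w\|_\infty$. Their variances sum to at most $\lambda^2V$ in each row. By (F1), their matrix has norm at most $A\delta(\sqrt V+\|w\|_\infty\sqrt{\log N})$ with probability at least $1-N^{-2}$. It is zero if $V=0$. The altered scores add a matrix with absolute row sums at most $2m\lambda\|w\|_\infty$.

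It remains to show $\|L\circ\Delta\|\le A\omega$. Row sums give the bound $Ac_1\delta$. For the other bound, least squares orthogonality gives

$$\hat\Sigma=\frac1T\sum_tu_tu_t^\top-\frac1T\sum_t(u_t-\hat u_t)(u_t-\hat u_t)^\top.$$

After masking by $L$, the last matrix has norm at most $Ac_1a_T^2$.

*Truncation.* Let $\ell=\log NT$. Choose $b=A\ell^{1/\phi_4}\ge1$ so that $P(|u_{it}|>b)\le(NT)^{-8}$. Put $\bar u_{it}=u_{it}1\{|u_{it}|\le b\}$ and $\bar\Sigma=E\bar u_t\bar u_t^\top$. With probability at least $1-(NT)^{-7}$, no observation is truncated. By Cauchy–Schwarz, the entries of $\bar\Sigma-\Sigma$ are at most $A(NT)^{-4}$ in absolute value. Hence $\|\bar\Sigma\|\le A$ and $\|L\circ(\bar\Sigma-\Sigma)\|\le A/T$.

The matrices $Y_t=L\circ(\bar u_t\bar u_t^\top-\bar\Sigma)$ have entries bounded by $2b^2$ and norm at most $2b^2c_1$. For a unit vector $v$,

$$v^\top EY_t^2v\le b^2\sum_iE\Big(\sum_jL_{ij}v_j\bar u_{jt}\Big)^2\le b^2\|\bar\Sigma\|c_1.$$

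*Comparison with independent data.* Let $k=\lceil\ell\rceil$ and $h=\lceil A\ell^{2/\phi_2}\rceil$. Split the periods into residue classes modulo $h$. For one class $J$, the quantity $E\operatorname{tr}(\sum_{t\in J}Y_t)^{2k}$ is a sum of at most $(NT)^{2k}$ expectations of scalar products. Group the factors of each product by time and apply (F5) repeatedly. The sum differs from its value for independent copies of the $Y_t$ by at most

$$8k\,\alpha(h)(2b^2NT)^{2k}\le1,$$

if the constant in $h$ is large. Integrating (F4) for the independent copies, and using $N^{1/(2k)}\le2$, we obtain

$$\Big(E\Big\|\sum_{t\in J}Y_t\Big\|^{2k}\Big)^{1/(2k)}\le A\Big\{b\sqrt{(T/h+1)c_1\ell}+b^2c_1\ell\Big\}.$$

Sum over the $h$ classes and note that $hb^2c_1\ell/T\le A\gamma$. The $L^{2k}$ norm of $\|T^{-1}\sum_tY_t\|$ is then at most $A(\sqrt\gamma+\gamma)$. By Markov's inequality, three times this bound is exceeded with probability at most $3^{-2k}\le N^{-2}$. Collecting the bounds proves the theorem. □
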